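\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\it Proof:}}{ $\Box$}
\newcommand{\Esp}{E_{\rm sp}}
\newcommand{\Eup}{\overline{E}}
\newcommand{\Elo}{\underline{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Which Generalized Gaussian Channels Attain the Sphere-Packing Exponent with Feedback?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the additive channel with white generalized Gaussian noise of shape $q\geq 1$, used with noiseless
feedback and a fixed block length, under an $r$th power constraint, $r\geq 1$, that must hold for every noise
realization. We show that the sphere-packing exponent is achievable at all rates if and only if $q>r$ or
$q=r\leq 2$. For every other pair $(q,r)$, and every signal power, it is out of reach at low rates.
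The explicit Shannon upper bounds of Tridenski and Somekh-Baruch remain valid with feedback.
For $q>r$, the feedback reliability function equals the sphere-packing exponent on an interval of rates
that starts at zero and whose share of the capacity tends to one as the power grows.
For $q=r\leq 2$, the two differ by at most a term logarithmic in the power.
\end{abstract}

\section{Introduction}

Our subject is the error exponent of the additive white generalized Gaussian noise (AWGGN) channel when
the transmitter sees the past outputs. The noise density is proportional to $\exp\{-\nu|z|^{q}\}$, and the
inputs must satisfy $\frac1n\sum_{k}|x_{k}|^{r}\leq s^{r}$ whatever the noise does.
For codes without feedback, Tridenski and Somekh-Baruch \cite{TS} carried the Shannon upper bound over from
the capacity to the error exponent. In their first example, Laplace noise with the average absolute value
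constraint ($q=r=1$), the bound \cite[Theorem~2]{TS} is, in nats,
\begin{equation}\label{eqIntro}
\sup_{\rho\geq0}\Big\{\min\Big\{\nu s,\;\min_{0<\lambda\leq1}
\big[\rho\ln(1+\lambda\nu s)+\tfrac1\lambda+\ln\lambda-1\big]\Big\}-\rho R\Big\}.
\end{equation}
The term $\nu s$ comes from a test channel that ignores its input. A remark in \cite{TS} notes that this
estimate is tight for a codeword that spends its whole budget on one symbol.

The same term can be read as an achievability statement. Two pulses $\pm W$ take no time and are confused
with probability about $e^{-\nu W}$. So a unit of unspent budget is worth $\nu$ in the exponent, provided that
only a few bits remain to be sent, and by (\ref{eqIntro}) a unit spent on a long codeword is worth no more.
With feedback, the transmitter knows when only a few bits remain. This raises the question:
{\em for which $(q,r)$ does feedback make the sphere-packing exponent achievable at all rates?}

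Without feedback, random coding achieves this exponent above the critical rate \cite{NakSPB}.
With feedback, Pinsker \cite{Pinsker} showed for $q=r=2$ that Shannon's sphere-packing exponent
\cite{Shannon59} is the reliability function at all rates. On the binary symmetric channel, in contrast,
Berlekamp \cite{Berlekamp} showed that already three messages fall short of the zero-rate value of the
sphere-packing exponent. The recent preprint \cite{DMC} determines the feedback reliability of
finite-alphabet channels without a cost constraint. The sphere-packing converse for such channels is due to
Augustin and Nakibo\u{g}lu \cite{NakFB}, and one for a queue with a packet budget appears in \cite{Queue}.
These converses do not cover the AWGGN channel, where the encoder may redistribute its energy after
seeing the noise.

Theorems~\ref{thmAch} and~\ref{thmNeg} answer the question. Pinsker's phenomenon occurs when $q>r$ or
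$q=r\leq2$, and Berlekamp's occurs in all other cases, at every signal power. Of the three special cases in
\cite{TS}, the two with the absolute value constraint are of the first kind, and Laplace noise with the second
power constraint is of the second kind. Theorem~\ref{thmConv} is a converse for feedback codes which
implies the three explicit bounds of \cite{TS}. Theorem~\ref{thmExact} combines it with a scaling property of
the channel. For $q>r$ this gives the reliability function exactly on an interval $(0,R_{0}]$, which covers
almost the whole range of rates at high power. We do not prove equality above $R_{0}$, or at positive rates
for $q=r<2$.

Several ingredients are borrowed. Resolving a list through feedback goes back to Ahlswede \cite{Ahlswede}.
The proof of Lemma~\ref{LemList} follows Augustin and Poltyrev (see \cite{NakSPB}), and the linear scheme of
Lemma~\ref{LemShort} is the one used by Xiang and Kim \cite{XK} for Gaussian noise. The voting rule in
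Theorem~\ref{thmNeg} is Berlekamp's. The converse joins Sheverdyaev's idea \cite{Sheverdyaev} of a test channel
that follows the posterior with Augustin's use of sub-blocks \cite{NakFB}.

Sections~\ref{ComSys} and~\ref{Defs} set up the problem. Section~\ref{Main} contains the four theorems and their
proofs. The proofs rest on estimates in Section~\ref{Test} and on lemmas in
Sections~\ref{Coding}--\ref{Scaling}, one section for each theorem.

\section*{Notation}

Logarithms are natural. A capital $P$ is a distribution on $\mathbb{R}$ with finite support, and
$c(P)\triangleq\sum_{x}P(x)|x|^{r}$. A capital $Q$ is a probability density function (PDF), and a test channel
$V$ is a family of PDFs $V_{x}$. We write $I(P,V)$ for the mutual information, $h(\cdot)$ for the differential
entropy, and $D(P,V)\triangleq\sum_{x}P(x)D(V_{x}\|w_{x})$ for the divergence from the channel $w$.
Further, $\|X\|_{r}\triangleq(\Ex|X|^{r})^{1/r}$, $\sgn 0\triangleq1$, and throughout
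\begin{displaymath}
S\triangleq s^{r},\qquad t\triangleq r/q,\qquad p\triangleq1+\rho .
\end{displaymath}
The letter $C$ is a positive constant that may change from line to line.

\section{Communication system}\label{ComSys}

We take $\nu=1$. For general $\nu$, replace $s$ by $\nu^{1/q}s$ everywhere. The channel is then
$Y_{k}=X_{k}+Z_{k}$, with independent noise samples and the transition PDF
\begin{equation}\label{eqChannel}
w_{x}(y)\;\triangleq\;\kappa\,e^{-|y-x|^{q}},\qquad \kappa\triangleq\tfrac{1}{2\Gamma(1+1/q)},\quad q\geq1 .
\end{equation}
A noise sample $Z$ has $\Ex|Z|^{q}=1/q$, $h(Z)=1/q-\ln\kappa$, and $\Ex e^{\theta|Z|^{q}}=(1-\theta)^{-1/q}$
for $\theta<1$.

A feedback code with $M$ messages consists of Borel encoding functions $x_{k}(m)=x_{k}(m,y^{k-1})$,
$k=1,\ldots,n$, and a Borel decoder $g({\bf y})$. With $r\geq1$ and $s>0$ we require
\begin{equation}\label{eqConstraint}
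\sum_{k=1}^{n}|x_{k}(m,y^{k-1})|^{r}\;\leq\;nS\qquad\text{for all $m$ and all ${\bf y}\in\mathbb{R}^{n}$.}
\end{equation}
The message $J$ is uniform, and $P_{e}(n,M)$ is the infimum of $\Pr\{g({\bf Y})\neq J\}$ over such codes.
For $R>0$, let $\Elo(R)$ and $\Eup(R)$ be the lower and the upper limit of
$-\frac1n\ln P_{e}(n,\lfloor e^{nR}\rfloor)$ as $n\to\infty$.

\section{Definitions}\label{Defs}

For $\rho>0$ let
\begin{equation}\label{eqf}
f_{\rho}(Q,x)\;\triangleq\;-p\ln\int w_{x}^{1/p}Q^{\rho/p}\,dy
\;=\;\min_{V_{x}}\big\{D(V_{x}\|w_{x})+\rho D(V_{x}\|Q)\big\}.
\end{equation}
The minimizer is the tilted PDF $V_{x}=w_{x}^{1/p}Q^{\rho/p}e^{f_{\rho}(Q,x)/p}$.
The sphere-packing exponent is defined by
\begin{align*}
E_{0}(\rho,P)&\triangleq\inf_{V}\{D(P,V)+\rho I(P,V)\}=\inf_{Q}\sum_{x}P(x)f_{\rho}(Q,x),\\
E_{0}(\rho,S)&\triangleq\sup_{P:\;c(P)\leq S}E_{0}(\rho,P),\qquad
\Esp(R)\triangleq\sup_{\rho\geq0}\{E_{0}(\rho,S)-\rho R\},
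\end{align*}
with $E_{0}=0$ at $\rho=0$. The function $E_{0}\geq 0$ is concave in $P$, and hence in $S$.
Divided by $\rho$, it is the Augustin information, respectively capacity, of order $1/p$.
We use two known facts, proved in \cite[Lemmas~13 and~29, Theorem~2]{NakAug} and collected in
\cite[Section~2.2]{NakSPB}.
\begin{itemize}
\item[(A1)] The infimum over $Q$ is attained by a positive PDF $Q_{P}$. The corresponding tilted channel $V$
satisfies $\sum_{x}P(x)V_{x}=Q_{P}$.
\item[(A2)] For $\rho,S>0$ there exist $\lambda\geq0$ and a PDF $Q$ such that, with
$H\triangleq E_{0}(\rho,S)-\lambda S$, we have $f_{\rho}(Q,x)\leq H+\lambda|x|^{r}$ for all $x$.
This $Q$ is an $L^{1}$ limit of PDFs $Q_{P}$ with $c(P)\leq S$.
\end{itemize}
The last assertion follows from \cite[Eq.~6]{NakSPB} and Pinsker's inequality, along a maximizing sequence of $P$.

By the inequalities of Jensen and H\"older, $E_{0}(\rho,P)\geq-\ln\int\big(\sum_{x}P(x)w_{x}^{1/p}\big)^{p}dy$.
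Letting $p\to\infty$ gives
\begin{equation}\label{eqZero}
\Esp(0+)=\sup_{\rho}E_{0}(\rho,S)\;\geq\;e(P)\triangleq-\ln\int\prod_{x}w_{x}^{P(x)}\,dy,\qquad c(P)\leq S.
\end{equation}

Let ${\cal B}$ be the set of functions $B:[0,\infty)^{2}\to\mathbb{R}$ that satisfy $B\geq E_{0}$ everywhere and are
concave in each of the two arguments separately. It is not empty, by (\ref{eqShannon}) below, and its pointwise
infimum $B_{*}$ belongs to it. Being concave and non-negative, $B_{*}$ is non-decreasing in each argument. We put
\begin{displaymath}
E_{*}(R,S)\;\triangleq\;\sup_{\rho\geq0}\{B_{*}(\rho,S)-\rho R\}.
\end{displaymath}
Finally, let
\begin{displaymath}
\Psi(u)\triangleq\frac{u^{q}-1}{q}-\ln u,\qquad \sigma\triangleq\|Z\|_{r},\qquad
s_{0}\triangleq\frac{\Gamma(1+1/q)\,e^{1/q}}{\Gamma(1+1/r)\,(re)^{1/r}} .
\end{displaymath}
Then $h(Y)\leq h(Z)+\ln(\|Y\|_{r}/s_{0})$ for every $Y$, with equality for a centered generalized Gaussian $Y$
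of shape $r$. So the capacity ${\sf C}(s)$ lies between $\ln(s/s_{0})$ and the Shannon upper bound
$\ln((s+\sigma)/s_{0})$.

\section{Main results}\label{Main}

\begin{thm}[Cases $q>r$ and $q=r\leq2$]\label{thmAch}
{\em Let $q>r$ or $q=r\leq2$. Then $\Elo(R)\geq\Esp(R)$ for all $s>0$ and all $R>0$.}
\end{thm}

\begin{proof}
Fix $\rho>0$, an integer $K\geq1$, and $P$ with rational probabilities and $c(P)<S$.
Such $P$ suffice in the supremum defining $E_{0}(\rho,S)$: by concavity, moving a little mass to the letter $0$
lowers $E_{0}(\rho,P)$ only a little. Let $\ell=\lceil\ln^{3}n\rceil$, and let $m$ be the largest multiple of the
denominator of $P$ with $Km\leq n-\ell$. Draw $M=\lfloor e^{nR}\rfloor$ codewords, each made of $K$ segments of
length $m$ and type $P$, as in Lemma~\ref{LemList}.

The transmitter sends its codeword segment by segment. After segment $j$ it orders the messages by the
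likelihood of their first $j$ segments, breaking ties by index. At the first $j$ for which the true message has a
position $i\leq n$ in this order, it falls silent. In the last $\ell$ channel uses it sends the pair $(j,i)$ by
Lemma~\ref{LemShort}, with all of its remaining energy
\begin{displaymath}
W_{j}\;=\;nS-jm\,c(P)\;\geq\;n(S-c(P)).
\end{displaymath}
If there is no such $j$, it sends zeros there. The receiver decodes $(j,i)$ and looks up the message.
Every realization of this code satisfies (\ref{eqConstraint}).

Let $\varepsilon(W)$ be the error bound of Lemma~\ref{LemShort}. Stopping at $j$ requires not having stopped by
$j-1$. So, by Lemma~\ref{LemList}, the error probability averaged over the codebook is at most
\begin{displaymath}
n^{O(1)}M^{\rho}\Big[e^{-KmE_{0}(\rho,P)}+\sum_{j=1}^{K}e^{-(j-1)mE_{0}(\rho,P)}\varepsilon(W_{j})\Big]
+\frac{K+1}{n!}.
\end{displaymath}
If $q>r$, each $\varepsilon(W_{j})$ decays faster than exponentially. If $q=r\leq2$, then
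$\varepsilon(W_{j})\leq e^{-W_{j}+o(n)}$. In this case the test channel $V_{x}=w_{0}$ and
Lemma~\ref{LemAdd}(c) give $E_{0}(\rho,P)\leq c(P)$, so that $W_{j}\geq(K-j)mE_{0}(\rho,P)$.
In both cases $\Elo(R)\geq(1-\frac1K)E_{0}(\rho,P)-\rho R$. Let $K\to\infty$ and optimize over $P$ and $\rho$.
\end{proof}

\bigskip

\begin{thm}[Cases $q<r$ and $q=r>2$]\label{thmNeg}
{\em Let $q<r$ or $q=r>2$. Then for every $s>0$}
\begin{equation}\label{eqNeg}
\limsup_{n\to\infty}\Big\{-\tfrac1n\ln P_{e}(n,3)\Big\}\;<\;\Esp(0+).
\end{equation}
{\em Consequently, $\Eup(R)<\Esp(R)$ for all sufficiently small $R>0$.}
\end{thm}

\begin{proof}
The second claim follows from the first by keeping the three best messages of a code.
For the first we use the notation of Section~\ref{Three}. By Lemma~\ref{LemRed} we may assume that
Lemma~\ref{LemPert} applies. Since $d(s)\leq\Esp(0+)$ by (\ref{eqZero}), it suffices to bound the left side of
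(\ref{eqNeg}) strictly below $d(s)$.

Given a code, we choose signs $v_{k}\in\{\pm1\}$ causally. Say that message $m$ {\em loses} step $k$ if
$\sgn x_{k}(m)\neq v_{k}$. Let $v_{k}$ be the majority of the three signs until some message has
$\lfloor n/3\rfloor$ losses. From then on look only at the other two messages. Follow them when they agree, and
otherwise side with the one that has more losses, breaking ties by index.
At most one of the messages under consideration loses each step. If the second stage is reached, the two
remaining messages therefore have at most $n-\lfloor n/3\rfloor$ losses together, and during that stage the larger of
their two counts grows only from a tie. So in every case two messages end with at most $n/3+1$ losses. For these two,
\begin{displaymath}
\sum_{k}v_{k}\sgn x_{k}(m)\;\geq\;n/3-2 .
\end{displaymath}

Let $\mu_{k}$ be the first PDF in the family of Lemma~\ref{LemPert} that fits $v_{k}$ and the three current inputs.
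By (\ref{eqPert}) and (\ref{eqConstraint}), the same two messages satisfy
\begin{displaymath}
\sum_{k}D(\mu_{k}\|w_{x_{k}(m)})\;\leq\;n\,d(s)-\epsilon\,(n/6-2).
\end{displaymath}
Since $\big||y-x|^{q}-|x|^{q}\big|\leq q|y|(|x|+|y|)^{q-1}$, the variance of $\ln(\mu_{k}/w_{x})$ under $\mu_{k}$ is
at most $C(1+|x|^{2q-2})$. By (\ref{eqConstraint}) these variances add up to $O(n^{1+(q-1)/r})=o(n^{2})$.
Lemma~\ref{LemCommon} now bounds the left side of (\ref{eqNeg}) by $d(s)-\epsilon/6$.
\end{proof}

\bigskip

\begin{thm}[Shannon upper bound with feedback]\label{thmConv}
{\em For all $q,r\geq1$ and $s,R>0$ we have $\Eup(R)\leq E_{*}(R,S)$.
In particular, the bounds of \cite[Theorems~2--4]{TS} hold for feedback codes. If $q>r$ or $q=r\leq2$, and
$\sigma<s_{0}e^{R}\leq s$, then}
\begin{equation}\label{eqSandwich}
\Psi\Big(\frac{s}{s_{0}e^{R}}\Big)\;\leq\;\Elo(R)\;\leq\;\Eup(R)\;\leq\;\Psi\Big(\frac{s}{s_{0}e^{R}-\sigma}\Big).
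\end{equation}
\end{thm}

\begin{proof}
By Lemma~\ref{LemQuant}, the convex function $E_{*}(\cdot,S)$ is finite on $(0,\infty)$, so it is continuous there.
For $a\geq1$, concavity gives $B_{*}(\rho,aS)\leq aB_{*}(\rho,S)$, and so $E_{*}(R,aS)\leq aE_{*}(R/a,S)$.
The first claim follows by letting $\epsilon\to0$ and $R'\to R$ in Lemma~\ref{LemAux}.

Each bound of \cite[Theorems~2--4]{TS} has the form $\sup_{\rho}\{\,\cdot\,-\rho R\}$, where the dot is an upper
bound on $D(P,V)+\rho I(P,V)$, valid for all $P$ with $c(P)\leq S$, for a test channel $Y=aX+uZ$.
For fixed $a$ and $u$ this upper bound is affine in $\rho$. It depends on $S$ only through non-negative multiples of
$S^{1/r}$ and of $\ln(1+a'S)$ with $a'\geq0$. So it belongs to ${\cal B}$ and is at least $B_{*}$.

For the left side of (\ref{eqSandwich}), use Theorem~\ref{thmAch} and the lower bound in (\ref{eqShannon}) with
$p=(se^{-R}/s_{0})^{q}$. For the right side, use the upper bound in (\ref{eqShannon}), which belongs to ${\cal B}$
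for each fixed $u$, with $u=s/(s_{0}e^{R}-\sigma)$.
\end{proof}

\bigskip

{\em Remark:} At $R={\sf C}(s)-\delta$, with $\delta>0$ fixed, both ends of (\ref{eqSandwich}) tend to
$(e^{q\delta}-1)/q-\delta$ as $s\to\infty$. In the cases of Theorem~\ref{thmAch}, feedback thus makes the Shannon upper
bound asymptotically exact at every distance from capacity. Ordinary random coding, which needs $\rho\leq1$, gives
this only for $\delta\leq\frac1q\ln2$.

\bigskip

\begin{thm}[Reliability function]\label{thmExact}
{\em (a) Let $q>r$. For every $s>0$ there is $R_{0}(s)>0$ such that}
\begin{displaymath}
\Elo(R)=\Eup(R)=\Esp(R),\qquad 0<R\leq R_{0}(s),
\end{displaymath}
{\em and $R_{0}$ can be chosen so that $R_{0}(s)/{\sf C}(s)\to1$ as $s\to\infty$.}

{\em (b) Let $q=r\leq2$. Then $\Elo(0+)=\Eup(0+)=S$, and for all $R>0$}
\begin{displaymath}
\Esp(R)\;\leq\;\Elo(R)\;\leq\;\Eup(R)\;\leq\;\Esp(R)+\tfrac1q\ln\big(2qe(1+S)\big).
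\end{displaymath}
\end{thm}

\begin{proof}
(a) Take $\epsilon\in(0,1)$ with $\epsilon\leq S$, and let $\rho_{*}=\max\{\rho_{1},S^{\epsilon}\}$, with $\rho_{1}$ of
Lemma~\ref{LemTouch}. By that lemma, the concave function $B_{*}(\cdot,S)$ equals $E_{0}(\cdot,S)$ on
$[\rho_{*},\infty)$. It is unbounded by Lemma~\ref{LemCenter}(b), because $E_{0}\geq H$. Hence
\begin{displaymath}
R_{0}\;\triangleq\;\big[E_{0}(2\rho_{*},S)-E_{0}(\rho_{*},S)\big]/\rho_{*}\;>\;0 .
\end{displaymath}
For $R\leq R_{0}$ the function $B_{*}(\rho,S)-\rho R$ is non-decreasing on $[0,\rho_{*}]$, so that
$E_{*}(R,S)\leq\Esp(R)$. Theorems~\ref{thmAch} and~\ref{thmConv} give the equality.
For large $S$ we have $\rho_{*}=S^{\epsilon}$, and (\ref{eqHigh}) gives $R_{0}=(1-\epsilon t)\ln s+O(1)$.
Since ${\sf C}(s)=\ln s+O(1)$ and $\epsilon$ is arbitrary, the last claim follows.

(b) Let $F(\rho,S)\triangleq\sup_{c(P)\leq S}\inf\{\Ex|Y-X|^{q}+\rho I(X;Y)\}$, where $X\sim P$ and the infimum is
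over all real random variables $Y$. Then $0\leq F\leq S$, and $F$ is concave in $S$ for the same reason as $E_{0}$.
Rescaling $X$ and $Y$ gives $F(\rho,S)=\rho F(1,S/\rho)$ for $\rho>0$, and $F(0,S)=0$, so $F$ is concave in $\rho$ too.
Passing $Y$ through the channel $w$ does not increase the mutual information, and by Lemma~\ref{LemAdd}(c) and
convexity it yields a test channel with $D(P,V)\leq\Ex|Y-X|^{q}$. So $F\geq E_{0}$, and $F\in{\cal B}$.

Conversely, since $E_{0}(\rho,P)\leq S$, only test channels with $D(P,V)\leq S$ matter in its definition. For these,
Lemma~\ref{LemAdd}(a) gives $D(P,V)\geq\Ex|Y-X|^{q}-\frac1q\ln(2qe(1+S))$. Thus
$B_{*}\leq F\leq E_{0}+\frac1q\ln(2qe(1+S))$, which proves the inequalities.
Also $\Eup(R)\leq S$, because $F\leq S$. Finally, if $P$ puts mass $S/a^{q}$ at $a$ and the rest at $0$, then
$e(P)\to S$ as $a\to\infty$, by dominated convergence. So $\Esp(0+)\geq S$ by (\ref{eqZero}).
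\end{proof}

\bigskip

{\em Remark:} If $E_{0}(\cdot,S)$ is concave for every $S$, then $B_{*}=E_{0}$, and Theorem~\ref{thmAch} holds with
equality at all rates. We do not know whether this concavity holds in general.

\section{Test channels}\label{Test}

\begin{lemma}[Additive test channels]\label{LemAdd}
{\em (a) If $N=\Ex|Y-X|^{q}$ under $P$ and $V$, then $D(P,V)\geq N-\frac1q\ln(qeN)$ and $N\leq2D(P,V)+2$.}

{\em (b) For all $u>0$,}
\begin{equation}\label{eqShannon}
\rho\ln\frac{s}{s_{0}}+\frac{\rho-p\ln p}{q}\;\leq\;E_{0}(\rho,S)\;\leq\;\Psi(u)+\rho\ln\frac{s/u+\sigma}{s_{0}} .
\end{equation}
{\em Hence, uniformly in $\rho\geq1$ and $S\geq p^{t}/2$,}
\begin{equation}\label{eqHigh}
E_{0}(\rho,S)\;=\;\tfrac{\rho}{r}\ln(S/p^{t})+O(\rho).
\end{equation}

{\em (c) If $q\leq2$, then $D(w_{y}\|w_{x})\leq|y-x|^{q}$.}
\end{lemma}

\begin{proof}
(a) We have $D(P,V)=N-\ln\kappa-h(Y|X)$ and $h(Y|X)\leq h(Y-X)\leq h(Z)+\frac1q\ln(qN)$.
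The second claim follows from $\ln(ea)\leq a/2+\ln2$.

(b) The test channel $Y=X+uZ$ gives the upper bound. For the lower bound, let $X$ be generalized Gaussian of shape $r$
with $\|X\|_{r}=s$. Let $P$ be the law of a finite-valued function $X^{*}$ of $X$ with $|X^{*}|\leq|X|$ and
$q^{1/q}\|X-X^{*}\|_{q}\leq\delta$. Apply any $V$ to $X^{*}$, and put $u=q^{1/q}\|Y-X^{*}\|_{q}$.
Then $D(P,V)\geq\Psi(u)$ by (a), and
\begin{displaymath}
I(P,V)=I(X;Y)\;\geq\;h(X)-h(X-Y)\;\geq\;\ln(s/s_{0})-\ln(u+\delta).
\end{displaymath}
The function $\Psi(u)-\rho\ln(u+\delta)$ has its minimum on $u\geq1$, where it is at least
$\Psi(u)-\rho\ln u-\rho\delta$. The latter is smallest at $u^{q}=p$. Letting $\delta\to0$ gives the lower bound.
The same choice $u^{q}=p$ in the upper bound gives (\ref{eqHigh}).

(c) Use the symmetry of $Z$ and $|z+a|^{q}+|z-a|^{q}\leq2|z|^{q}+2|a|^{q}$.
\end{proof}

\bigskip

\begin{lemma}[Quantizing test channels]\label{LemQuant}
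{\em For $T>0$, $\eta\in(0,1]$ and $\theta\in(0,\frac12]$ there is a PDF $Q$ with}
\begin{equation}\label{eqQuant}
f_{\rho}(Q,x)\;\leq\;C_{\eta}+
\begin{cases}
(1+\eta)|x|^{q}+2\rho\theta, & |x|<T,\\
2\eta T^{q}+\rho\big(\tfrac2\eta+\ln\tfrac1\theta\big)|x/T|^{r}, & |x|\geq T,
\end{cases}
\end{equation}
{\em where $C_{\eta}$ depends only on $\eta$ and $q$. In particular,}
\begin{equation}\label{eqAffine}
E_{0}(\rho,S)\;\leq\;C_{1}+2T^{q}+\rho\big[2\theta+\big(2+\ln\tfrac1\theta\big)S/T^{r}\big],
\end{equation}
{\em and for $q\geq r$ the term $2T^{q}$ may be replaced by $2T^{q-r}S$. Moreover, $E_{*}(R,S)<\infty$ for all $R>0$.}
\end{lemma}

\begin{proof}
Let $Q=(1-\theta)w_{0}+\theta\sum_{k\neq0}2^{-|k|-1}w_{k\eta T}$. Let $\hat x=0$ if $|x|<T$, and otherwise round $x$
towards zero to $\hat x=k\eta T$, $k\neq0$. Take $V_{x}=w_{\hat x}$ in (\ref{eqf}). Then
$D(V_{x}\|w_{x})\leq\Ex|Z+\hat x-x|^{q}\leq(1+\eta)|x-\hat x|^{q}+C_{\eta}$, while $D(V_{x}\|Q)$ is at most $2\theta$ in the
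first case and at most $\ln\frac1\theta+2|k|$ in the second. This gives (\ref{eqQuant}), and $\eta=1$ gives both forms of
(\ref{eqAffine}). The right side of (\ref{eqAffine}) belongs to ${\cal B}$, and its slope in $\rho$ can be made
smaller than $R$.
\end{proof}

\section{Coding lemmas}\label{Coding}

\begin{lemma}[List size]\label{LemList}
{\em Fix $\rho>0$, $K$ and a rational $P$, and let $m\leq n$ be a multiple of the denominator of $P$.
Let each of $M$ codewords consist of $K$ segments, all drawn independently and uniformly from the sequences of
length $m$ and type $P$. One codeword is sent in full. Let $L_{j}$ be the number of codewords whose first $j$ segments
are at least as likely as those of the one sent. Then, for $0\leq j\leq K$,}
\begin{displaymath}
\Pr\{L_{j}>n\}\;\leq\;n^{O(1)}M^{\rho}e^{-jmE_{0}(\rho,P)}+1/n!\,.
\end{displaymath}
\end{lemma}

\begin{proof}
Given the first $jm$ inputs ${\bf x}$ and outputs ${\bf y}$, the variable $L_{j}-1$ is binomial with $M-1$ trials
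and some success probability $\pi({\bf x},{\bf y})$. If $M\pi\leq1$, it reaches $n$ with probability at most $1/n!$.
Also $\Pr\{M\pi>1\}\leq M^{\rho}\,\Ex\pi^{\rho}$.

Let $Q_{P}$ and $V$ be as in (A1). Inputs of the same type are ordered in the same way by their likelihoods under $w$
and under $V$. The law of a random prefix is at most $n^{O(1)}$ times the product law $P^{jm}$. So Markov's inequality
gives $\pi\leq n^{O(1)}\prod_{k}Q_{P}(y_{k})/V_{x_{k}}(y_{k})$. By the form of the tilted PDF,
$\int w_{x}(Q_{P}/V_{x})^{\rho}dy=e^{-f_{\rho}(Q_{P},x)}$. Hence $\Ex\pi^{\rho}\leq n^{O(1)}e^{-jmE_{0}(\rho,P)}$.
\end{proof}

\bigskip

\begin{lemma}[Short message]\label{LemShort}
{\em Let $q\geq r$, fix $K$ and $\delta>0$, and let $\ell=\lceil\ln^{3}n\rceil$. For each $W\in[\delta n,nS]$, one of
$Kn$ messages can be sent with feedback in $\ell$ channel uses, with $\sum_{k}|x_{k}|^{r}\leq W$ and with a decoder
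that does not depend on $W$. The error probability of every message is at most $\varepsilon(W)$, where, uniformly in $W$,
$\varepsilon(W)\leq e^{-W+o(n)}$ if $q=r$, and $\frac1n\ln\varepsilon(W)\to-\infty$ if $q>r$.}
\end{lemma}

\begin{proof}
Let $\beta=1+1/\ln n$. For message $i$, send $X_{1}=i/(Kn)$ and then $X_{k}=-\beta Z_{k-1}$, switching to zeros if
the budget would be exceeded. If no switch occurs,
\begin{displaymath}
\sum_{k=1}^{\ell}\beta^{1-k}Y_{k}\;=\;X_{1}+\beta^{1-\ell}Z_{\ell}.
\end{displaymath}
The decoder rounds this sum to the nearest multiple of $1/(Kn)$. Since $\beta^{\ell}$ grows faster than any power of $n$,
for large $n$ an error implies $\sum_{k\leq\ell}|Z_{k}|^{r}\geq(W-1)/\beta^{r}$. By H\"older's inequality this implies
$\sum_{k\leq\ell}|Z_{k}|^{q}\geq\ell^{1-q/r}(W-1)^{q/r}/\beta^{q}$. The Chernoff bound with parameter $1/\beta$ gives
\begin{displaymath}
\varepsilon(W)\;=\;(1+\ln n)^{\ell/q}\exp\big\{-\beta^{-q-1}\ell^{1-q/r}(W-1)^{q/r}\big\},
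\end{displaymath}
which has the stated behavior.
\end{proof}

\section{Three messages}\label{Three}

\begin{lemma}[Common output law]\label{LemCommon}
{\em Consider a code with three messages and a subset ${\cal M}$ of them. Let $\mu$ be a law on $\mathbb{R}^{n}$ with
conditional PDFs $\mu_{k}=\mu_{k}(\cdot\,|\,y^{k-1})$. Suppose that, uniformly in ${\bf y}$ and $m\in{\cal M}$, the
variances of $\ln(\mu_{k}/w_{x_{k}(m)})$ under $\mu_{k}$ add up to $o(n^{2})$. Suppose also that for every ${\bf y}$ at
least two $m\in{\cal M}$ satisfy $\sum_{k}D(\mu_{k}\|w_{x_{k}(m)})\leq nE+O(1)$.
Then the error probability is at least $e^{-nE-o(n)}$.}
\end{lemma}

\begin{proof}
Under $\mu$, the log-likelihood ratio of $\mu$ to the output law of message $m$ differs from the above sum of
divergences by a martingale of variance $o(n^{2})$. So, on a set of $\mu$-probability $1-o(1)$, at least two messages
have output density at least $e^{-nE-o(n)}\mu({\bf y})$. One of them is not $g({\bf y})$. Integrate over this set.
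\end{proof}

\bigskip

For $a\geq0$ let $d(a)\triangleq-\ln\int\sqrt{w_{a}w_{-a}}\,dy$ and $Q_{a}\triangleq e^{d(a)}\sqrt{w_{a}w_{-a}}$.
Then $d(a)=e(P)$ for $P$ uniform on $\pm a$, and $D(Q_{a}\|w_{\pm a})=d(a)$ by symmetry. The function
\begin{displaymath}
\Delta(x)\;\triangleq\;D(Q_{s}\|w_{x})\;=\;\Ex_{Q_{s}}|Y-x|^{q}+\text{const}
\end{displaymath}
is even and continuously differentiable, with $\Delta'(x)>0$ for $x>0$. We put
\begin{displaymath}
b\triangleq\frac{\Delta'(s)}{rs^{r-1}}>0,\qquad \chi(x)\triangleq d(s)+b\,(|x|^{r}-S)-\Delta(x),
\end{displaymath}
so that $\chi(\pm s)=\chi'(\pm s)=0$.

\bigskip

\begin{lemma}[Reduction to antipodal inputs]\label{LemRed}
{\em Let $q<r$ or $q=r>2$. Then either (\ref{eqNeg}) holds, or the following all hold:
$\chi\geq0$; $\liminf_{|x|\to\infty}\chi(x)/|x|^{r}>0$; and, if $q\geq2$, $\chi$ vanishes only at $\pm s$.}
\end{lemma}

\begin{proof}
Let $q\geq2$. The derivative of $|y+\tau^{1/q}|^{q}+|y-\tau^{1/q}|^{q}$ in $\tau>0$ is
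$(1+v)^{q-1}+\sgn(1-v)|1-v|^{q-1}$, with $v=|y|\tau^{-1/q}$. This is non-decreasing in $v$, and strictly increasing if
$q>2$. So $\Delta$ is an increasing concave function of $|x|^{q}$, strictly concave if $q>2$. As $r\geq q$, and
$r>q$ if $q=2$, it is strictly concave in $|x|^{r}$. Thus $\chi$ is strictly convex in $|x|^{r}$, with minimum $0$ at
$|x|=s$. This gives the second alternative.

Let $q<2$, so that $q<r$ and $\chi(x)/|x|^{r}\to b$. The function $d$ is continuous and unbounded.
By Jensen's inequality and Lemma~\ref{LemAdd}(c), $d(a)\leq D(w_{0}\|w_{a})\leq a^{q}=o(a^{r})$.
Hence the value $\bar d$ at $S$ of the least concave majorant of $\tau\mapsto d(\tau^{1/r})$ is attained by a mixture of
at most two amplitudes with mean $r$th power $S$.

Apply Lemma~\ref{LemCommon} to messages $1$ and $2$. Let $a_{k}=|x_{k}(1)-x_{k}(2)|/2$, and let $\mu_{k}$ be
$Q_{a_{k}}$ shifted to the midpoint of the two inputs. Since $\sum_{k}a_{k}^{r}\leq nS$, both sums of divergences equal
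$\sum_{k}d(a_{k})\leq n\bar d$. By convexity of $|\cdot|^{q}$ we have $Q_{a}\leq e^{a^{q}}w_{0}$, which gives
$\Ex_{Q_{a}}|Y|^{2q}\leq C(1+a^{2q})$. So the variances add up to at most
$C\sum_{k}(1+a_{k}^{2q})=O(n^{1+q/r})=o(n^{2})$. The left side of (\ref{eqNeg}) is therefore at most $\bar d$.
By (\ref{eqZero}), it remains to find $P$ with $c(P)\leq S$ and $e(P)>\bar d$, unless $\chi\geq0$.

If $\bar d>d(s)$, the optimal mixture has two distinct amplitudes $a$, $a'$ of positive weight. Let $P$ be this mixture
with a uniform random sign. H\"older's inequality gives $e(P)\geq\bar d$. It is strict because $Q_{a}\neq Q_{a'}$:
for $q<2$, the function $\ln Q_{a}$ fails to be twice differentiable exactly at $\pm a$.

If $\bar d=d(s)$ and $\chi(x_{0})<0$ for some $x_{0}$, let $P_{\eta}$ be the symmetric distribution with mass $\eta$ on
$\pm x_{0}$ and mass $1-\eta$ on $\pm s_{\eta}$, where $s_{\eta}$ is such that $c(P_{\eta})=S$.
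Differentiating under the integral in (\ref{eqZero}),
\begin{displaymath}
\frac{d}{d\eta}\,e(P_{\eta})\Big|_{\eta=0}
\;=\;\Delta(x_{0})-\Delta(s)-\Delta'(s)\frac{|x_{0}|^{r}-S}{rs^{r-1}}\;=\;-\chi(x_{0})\;>\;0 .
\end{displaymath}
So $e(P_{\eta})>d(s)=\bar d$ for small $\eta>0$.
\end{proof}

\bigskip

The next lemma reduces the real-valued channel to a game on the signs of the inputs.

\begin{lemma}[Perturbation]\label{LemPert}
{\em In the second alternative of Lemma~\ref{LemRed}, there exist $\epsilon>0$ and a finite family of PDFs $\mu$ with
$\frac12Q_{s}\leq\mu\leq\frac32Q_{s}$, such that for all $x_{1},x_{2},x_{3}\in\mathbb{R}$ and $v\in\{\pm1\}$ some member
satisfies}
\begin{equation}\label{eqPert}
D(\mu\|w_{x_{i}})\;\leq\;d(s)+b\,(|x_{i}|^{r}-S)-\epsilon\big(v\sgn x_{i}-\tfrac16\big),\qquad i=1,2,3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_{x}(y)=\frac12|y-s|^{q}+\frac12|y+s|^{q}-|y-x|^{q}$, so that $\phi_{-s}=-\phi_{s}$.
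For bounded $\psi$ with $\Ex_{Q_{s}}\psi=0$, let $\Gamma_{\psi}(x)=\Ex_{Q_{s}}[\psi\phi_{x}]$. This function is continuous
and is $O(1+|x|^{q})$. For $\mu=(1+\epsilon\psi)Q_{s}$,
\begin{displaymath}
D(\mu\|w_{x})\;=\;\Delta(x)-\epsilon\Gamma_{\psi}(x)+D(\mu\|Q_{s})
\;\leq\;\Delta(x)-\epsilon\Gamma_{\psi}(x)+\epsilon^{2}\sup\psi^{2}.
\end{displaymath}
So the inequality (\ref{eqPert}) holds at a point $x$ if
\begin{equation}\label{eqLocal}
\chi(x)/\epsilon+\Gamma_{\psi}(x)-\epsilon\sup\psi^{2}\;\geq\;v\sgn x-\tfrac16 .
\end{equation}

Fix $v$ and a triple in the compact space $[-\infty,\infty]^{3}$. Let ${\cal Z}$ be the set of its entries that are
zeros of $\chi$ other than $\pm s$. The functions $1$, $\phi_{s}$, and $\phi_{x}$ for $x\in{\cal Z}$, are linearly
independent. Indeed, ${\cal Z}$ is empty if $q\geq2$, and if $q<2$ then $\phi_{x}$ is the only one of them that is not twice
differentiable at $x$. Hence there is a bounded $\psi$ with $\Ex_{Q_{s}}\psi=0$, $\Gamma_{\psi}(\pm s)=\pm v$, and
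$\Gamma_{\psi}=1$ on ${\cal Z}$.

For this $\psi$, (\ref{eqLocal}) holds in a neighborhood of each entry for all small $\epsilon$. Near a zero of $\chi$ this
follows from $\chi\geq0$ and the continuity of $\Gamma_{\psi}$. Near any other entry, including $\pm\infty$, we have
$\chi(x)\geq(1+|x|^{q})/C$, because $r\geq q$, and the first term of (\ref{eqLocal}) dominates.
By compactness, finitely many $\psi$ and one small $\epsilon$ serve all triples and both values of $v$.
\end{proof}

\section{Converse lemma}\label{Converse}

For $R>0$ and $S\geq0$ let $G_{0}\triangleq0$ and $G_{j}(R,S)\triangleq jE_{*}(R/j,S/j)$, $j\geq1$.
These functions are non-negative and finite, and they are convex and non-increasing in $R$.

\begin{lemma}[One step]\label{LemStep}
{\em Let $j\geq0$, $R>0$, $c(P)\leq S$ and $\eta>0$. There is $V$ with $I(P,V)<R$ and}
\begin{displaymath}
D(P,V)+G_{j}\big(R-I(P,V),\,S-c(P)\big)\;\leq\;G_{j+1}(R,S)+\eta .
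\end{displaymath}
\end{lemma}

\begin{proof}
Let $S'=S-c(P)$. Consider the infimum of $D(P,V)+G_{j}(R',S')$ over $V$ and $R'>0$ with $I(P,V)+R'\leq R$.
This is a convex problem, and $V_{x}=w_{0}$, $R'=R/2$ is strictly feasible. So for some multiplier $\rho\geq0$ its value is
\begin{displaymath}
E_{0}(\rho,P)+\inf_{R'>0}\{G_{j}(R',S')+\rho R'\}-\rho R .
\end{displaymath}
The inner infimum is at most $jB_{*}(\rho,S'/j)$, read as $0$ if $j=0$. For $\rho>0$, let $R'/j$ decrease to a
supergradient of $B_{*}(\cdot,S'/j)$ at $\rho$. For $\rho=0$, note that $G_{j}$ vanishes for large $R'$, by
(\ref{eqShannon}) with $u=1$. Finally, since $B_{*}$ is concave and non-decreasing in its second argument,
\begin{displaymath}
B_{*}(\rho,c(P))+jB_{*}(\rho,S'/j)-\rho R\;\leq\;(j+1)B_{*}\big(\rho,\tfrac{S}{j+1}\big)-\rho R\;\leq\;G_{j+1}(R,S).
\end{displaymath}
A nearly optimal pair $(V,R')$ proves the claim.
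\end{proof}

\bigskip

\begin{lemma}[Adaptive test channel]\label{LemAux}
{\em If $\epsilon,R'>0$ and $(1+\epsilon)R'+3\epsilon\leq R$, then}
\begin{displaymath}
\Eup(R)\;\leq\;(1+\epsilon)^{2}E_{*}(R',S+2\epsilon)+\epsilon .
\end{displaymath}
\end{lemma}

\begin{proof}
{\em Quantization.} Let $x^{*}$ be $x$ rounded towards zero to the lattice $\delta\mathbb{Z}$.
For any $\eta>0$ we have $|y-x|^{q}\leq(1+\eta)|y-x^{*}|^{q}+C_{\eta}\delta^{q}$. So by Lemma~\ref{LemAdd}(a) we can fix
$\delta$ so small that
\begin{equation}\label{eqRound}
D(Q\|w_{x})\;\leq\;(1+\epsilon)D(Q\|w_{x^{*}})+\epsilon\qquad\text{for all $Q$ and $x$.}
\end{equation}
Let $U_{k}=X_{k}^{*}$ if $|X_{k}^{*}|>A$, and $U_{k}=0$ otherwise. By (\ref{eqConstraint}), for any $\theta>0$ the sequence
$U^{n}$ takes at most $e^{\theta nS}\big(1+\sum_{u\in\delta\mathbb{Z},\,|u|>A}e^{-\theta|u|^{r}}\big)^{n}$ values.
With $\theta=\epsilon/(2S)$, fix $A$ so that this is at most $e^{\epsilon n}$.
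On ${\cal X}=\delta\mathbb{Z}\cap[-A,A]$, fix a finite set of strictly positive distributions such that every $P$ on
${\cal X}$ has a representative $P'$ in it with $P\leq(1+\epsilon)P'$ and $c(P')\leq c(P)+\epsilon$.

{\em Auxiliary law.} Given a code, we build a law $\mu$ of $(J,{\bf Y})$, with $J$ uniform, step by step.
Divide time into sub-blocks of length $m=\lceil\sqrt n\,\rceil$, the last one possibly shorter.
Each completed sub-block has a {\em tag}, defined below. Let ${\cal F}_{k}$ be generated by $Y^{k-1}$, by $U^{k}$, and by the
tags completed before time $k$. We keep a state consisting of an index, a rate and an energy, initially
$(n,\,nR',\,n(S+2\epsilon))$.

If $U_{k}\neq0$, let $V_{k}=w$ and $Q_{k}=w_{U_{k}}$. If $U_{k}=0$, let $P_{k}$ be the conditional law of $X_{k}^{*}$ given
${\cal F}_{k}$, in a Borel version defined for all histories, and let $P_{k}'$ be its first representative.
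If $c(P_{k}')$ does not exceed the energy of the state, take $V_{k}$ from Lemma~\ref{LemStep}, applied to $P_{k}'$ and the
state with $\eta=1/n$, and subtract $(1,\,I(P_{k}',V_{k}),\,c(P_{k}'))$ from the state. Otherwise declare an {\em overflow},
and take $V_{k}=w$. In both cases let $Q_{k}$ be the output PDF of $P_{k}'$ and $V_{k}$.
Only finitely many states can occur, so these choices are measurable. Always draw $Y_{k}$ from $V_{k,X_{k}^{*}}$. Put
\begin{displaymath}
a_{k}=D(V_{k,X_{k}^{*}}\|Q_{k}),\qquad b_{k}=|X_{k}^{*}|^{r}\,{\bf 1}\{U_{k}=0\}.
\end{displaymath}
Both lie in $[0,C]$, since $V_{k,x}\leq Q_{k}/P_{k}'(x)$ when $U_{k}=0$. The tag of a sub-block consists of the integer parts of
the sums of $a_{k}$ and of $b_{k}$ over it. There are $e^{o(n)}$ possible sequences of tags.

{\em Concentration.} For a sub-block, consider $\lfloor\sum a_{k}\rfloor-\sum\Ex[a_{k}|{\cal F}_{k}]$.
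This variable is $O(m)$, its conditional mean at the start of the sub-block lies in $[-1,0]$, and, because of the tag,
it is measurable at the start of the next sub-block. Chebyshev's inequality for martingales gives
\begin{displaymath}
\sum_{k\leq n}\big(a_{k}-\Ex[a_{k}|{\cal F}_{k}]\big)\;=\;O\big(\sqrt{nm}+n/m\big)\;=\;o(n)\quad\text{in probability,}
\end{displaymath}
and the same holds for $b_{k}$. Since $\sum_{k}b_{k}\leq nS$, the sum of the $c(P_{k}')$ is at most $n(S+2\epsilon)$ with
probability $1-o(1)$. In that event no overflow occurs, and
\begin{displaymath}
\sum_{k}\Ex[a_{k}|{\cal F}_{k}]\;\leq\;(1+\epsilon)\sum_{k:\,U_{k}=0}I(P_{k}',V_{k})\;\leq\;(1+\epsilon)nR'.
\end{displaymath}
Given $(J,Y^{k-1})$, the variable $\iota_{k}=\ln\big(V_{k,X_{k}^{*}}(Y_{k})/Q_{k}(Y_{k})\big)$ has mean $a_{k}$.
Its variance is bounded, because $\iota_{k}\leq C$ and $\iota_{k}<-\tau$ has probability at most $e^{-\tau}$.
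Hence, with probability $1-o(1)$,
\begin{equation}\label{eqInfo}
\sum_{k}\iota_{k}\;\leq\;n\big((1+\epsilon)R'+\epsilon\big)\;\leq\;n(R-2\epsilon).
\end{equation}

{\em Decoding fails under $\mu$.} For each of the at most $e^{\epsilon n+o(n)}$ values $\omega$ of $U^{n}$ and the tags, the
product $\prod_{k}Q_{k}(y_{k})$, computed with $\omega$ held fixed, is a PDF $Q^{\omega}$ on $\mathbb{R}^{n}$.
Under (\ref{eqInfo}) we have $\mu({\bf y}|J)\leq e^{n(R-2\epsilon)}\sum_{\omega}Q^{\omega}({\bf y})$.
The decoding regions are disjoint, so correct decoding together with (\ref{eqInfo}) has probability at most
$e^{n(R-\epsilon)+o(n)}/M$. Thus $\mu\{g({\bf Y})\neq J\}\to1$, uniformly over the codes.

{\em Change of measure.} Steps with $V_{k}=w$ have $D(V_{k,X_{k}^{*}}\|w_{X_{k}^{*}})=0$. Over the other steps, the inequalities
of Lemma~\ref{LemStep} telescope to $\sum D(P_{k}',V_{k})\leq nE_{*}(R',S+2\epsilon)+1$. By the chain rule,
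(\ref{eqRound}), and $P_{k}\leq(1+\epsilon)P_{k}'$, the divergence of $\mu$ from the true law of $(J,{\bf Y})$ is at most
\begin{displaymath}
\epsilon n+(1+\epsilon)^{2}\big(nE_{*}(R',S+2\epsilon)+1\big).
\end{displaymath}
By data processing it is at least $-\mu\{g({\bf Y})\neq J\}\ln\Pr\{g({\bf Y})\neq J\}-\ln2$. The lemma follows.
\end{proof}

\section{Scaling}\label{Scaling}

In this section $q>r$, so that $t<1$. We fix $\epsilon\in(0,1)$, and constants depend only on $q$, $r$ and $\epsilon$.
In (\ref{eqf}), a change of $\rho$ dilates the kernel $w_{x}^{1/p}$. Dilating $Q$ along with it multiplies the
multiplier $\lambda$ by a strictly concave function of $\rho$. The next lemma supplies the estimates needed to show that
this concavity outweighs the other effects of the dilation.

\bigskip

\begin{lemma}[Augustin center]\label{LemCenter}
{\em There are $C,\alpha>0$ such that, for all large $\rho$ and $\epsilon\leq S\leq\rho^{1/\epsilon}$, the triple
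$(Q,\lambda,H)$ of (A2) satisfies the following, with $\Lambda=\ln p$.}

{\em (a) $\lambda\geq\rho\big/\big(C\max\{S,p^{t}\}\big)$.}

{\em (b) $H\geq p^{\alpha}$ and $H/p\geq\frac1r\ln(S/p^{t})-C$.}

{\em (c) $|h(Q)|\leq C\Lambda$, and $\ln\int Q^{1+v}dy\leq-v\,h(Q)+C\Lambda^{2}v^{2}/(1+v)$ for all $v\geq-1/p$.}
\end{lemma}

For the proof, see the Appendix.

\bigskip

\begin{lemma}[Touching majorant]\label{LemTouch}
{\em There is $\rho_{1}\geq1$ such that $B_{*}(\rho_{0},S)=E_{0}(\rho_{0},S)$ whenever $\rho_{0}\geq\rho_{1}$ and
$\epsilon\leq S\leq\rho_{0}^{1/\epsilon}$.}
\end{lemma}

\begin{proof}
Let $(Q,\lambda,H)$ be the triple of (A2) at $(\rho_{0},S)$, with $\rho_{0}$ large, and let $p_{0}=1+\rho_{0}$,
$\Lambda=\ln p_{0}$. For any $\rho>0$ put
\begin{displaymath}
z=\frac{p}{p_{0}},\qquad v=\frac{1-z}{\rho},\qquad
\widetilde Q(y)=\frac{Q(yz^{-1/q})^{1+v}}{z^{1/q}\int Q^{1+v}} .
\end{displaymath}
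Then $1+v=z\rho_{0}/\rho$, so that $(1+v)\rho/p=\rho_{0}/p_{0}$ and $v>-1/p_{0}$.
Substituting $y\to z^{1/q}y$ in (\ref{eqf}) gives the identity
\begin{equation}\label{eqScale}
f_{\rho}(\widetilde Q,x)\;=\;z\,f_{\rho_{0}}(Q,xz^{-1/q})+(z-1)\ln\kappa-\tfrac1q\ln z+\rho\ln\!\int Q^{1+v}dy .
\end{equation}
By (A2), its first term is at most $zH+\lambda z^{1-t}|x|^{r}$. With $\zeta=(z-1)^{2}/(z+1)$ we have
\begin{align*}
z^{1-t}&\;\overset{a}{\leq}\;t+(1-t)z-\zeta/C,\\
-\ln z&\;\overset{b}{\leq}\;1-z+C\Lambda\zeta,\\
\rho\ln\!\int Q^{1+v}dy&\;\overset{c}{\leq}\;(z-1)h(Q)+C\Lambda^{2}\frac{(z-1)^{2}}{z\rho_{0}}
\;\overset{d}{\leq}\;(z-1)h(Q)+C\Lambda^{2}\zeta,
\end{align*}
where ($a$) holds because $0<t<1$, so that $(t+(1-t)z-z^{1-t})/\zeta$ extends to a positive continuous function on
$[0,\infty]$; ($b$) and ($d$) use $z\geq1/p_{0}$; and ($c$) is Lemma~\ref{LemCenter}(c).
Averaging (\ref{eqScale}) over any $P$ with $c(P)\leq S'$, we get
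\begin{align*}
E_{0}(\rho,S')&\;\leq\;B_{0}(\rho,S')+\big(C\Lambda^{2}-\lambda S'/C\big)\zeta,\\
B_{0}(\rho,S')&\;\triangleq\;zH+(z-1)\big(h(Q)-h(Z)\big)+\lambda S'\big(t+(1-t)z\big).
\end{align*}
The function $B_{0}$ is affine in each argument, and $B_{0}(\rho_{0},S)=H+\lambda S=E_{0}(\rho_{0},S)$.
Let $S_{1}=\Lambda^{3}/\lambda$. For $S'\geq S_{1}$ we have $B_{0}\geq E_{0}$ for all $\rho>0$, and by continuity for $\rho=0$.
By Lemma~\ref{LemCenter}(a), $S>S_{1}$. By Lemma~\ref{LemCenter}(c),
\begin{equation}\label{eqAtS1}
B_{0}(\rho,S_{1})\;\geq\;zH+t\Lambda^{3}/2 .
\end{equation}

It remains to repair $B_{0}$ for $S'<S_{1}$. Suppose that $B_{1}\in{\cal B}$ satisfies
$B_{1}(\rho,S_{1})<B_{0}(\rho,S_{1})$ for all $\rho\geq0$. Let $B=B_{1}$ for $S'\leq S_{1}$, and $B=\min\{B_{0},B_{1}\}$ for
$S'>S_{1}$. Then $B\geq E_{0}$, and $B$ is concave in $\rho$. It is concave in $S'$ too, since for each $\rho$ it coincides
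with $B_{1}$ near $S_{1}$. So $B\in{\cal B}$ and $B(\rho_{0},S)=E_{0}(\rho_{0},S)$, which proves the lemma.
We find $B_{1}$ in two cases, separated by a large constant $L$.

Let $S\geq Lp_{0}^{t}$, and take the upper bound of (\ref{eqShannon}) with $u=1$ as $B_{1}$.
By Lemma~\ref{LemCenter}(a), $S_{1}\leq C\Lambda^{3}S/\rho_{0}=o(S/p_{0}^{t})$. Therefore
\begin{displaymath}
B_{1}(\rho,S_{1})\;\leq\;\rho\Big[\tfrac1r\ln(S/p_{0}^{t})+\ln\frac{o(1)+\sigma L^{-1/r}}{s_{0}}\Big]
\;\leq\;\rho H/p_{0}\;\leq\;zH,
\end{displaymath}
by Lemma~\ref{LemCenter}(b), once $L$ is fixed large enough. This is below (\ref{eqAtS1}).

Let $S<Lp_{0}^{t}$, so that $S_{1}\leq C\Lambda^{3}p_{0}^{t-1}$ by Lemma~\ref{LemCenter}(a). Take the second form of
(\ref{eqAffine}) as $B_{1}$, with $T^{q}=p_{0}/\Lambda$ and $\theta=1/p_{0}$. Then
$B_{1}(\rho,S_{1})\leq C\Lambda^{2+t}+Cz\Lambda^{5}$. This is below (\ref{eqAtS1}), because $t<1$ and $H\geq p_{0}^{\alpha}$.
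\end{proof}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{LemCenter}:}

By (A2), the line $S'\mapsto H+\lambda S'$ lies above the concave function $E_{0}(\rho,\cdot)$ and touches it at $S$.
In particular $H\geq0$.

\bigskip

{\em Part (a)}

Let $\bar S=\max\{S,p^{t}\}$. By (\ref{eqHigh}), there is a constant $L$ with $E_{0}(\rho,L\bar S)-E_{0}(\rho,\bar S)\geq\rho$.
Hence $\lambda L\bar S\geq E_{0}(\rho,L\bar S)-E_{0}(\rho,S)\geq\rho$.

\bigskip

{\em Part (b)}

The second inequality is trivial if $S<p^{t}$. Otherwise it follows from $H\geq2E_{0}(\rho,S/2)-E_{0}(\rho,S)$, from
(\ref{eqHigh}), and from $\ln S\leq C\Lambda$.

For the first inequality, note that the intercept of a supporting line of a concave function does not decrease when the
point of contact moves to the right. So it suffices to treat the triple at the fixed value $S=\epsilon/2$, as $\rho\to\infty$.
Apply (\ref{eqQuant}) with $\theta=\rho^{-t}$ and $T^{q}=t\rho\ln\rho$. In both cases its right side is at most
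$C_{\eta}+2\rho^{1-t}+(1+2\eta+o(1))T^{q-r}|x|^{r}$. Since $\eta$ is arbitrary,
\begin{displaymath}
H+\lambda S\;=\;E_{0}(\rho,S)\;\leq\;(1+o(1))\,S\,(t\rho\ln\rho)^{1-t}.
\end{displaymath}
Let $x_{1}=(\rho\ln\rho)^{1/q}$ and $\beta=t^{1-t}<1$. Bounding $H$ and $\lambda$ by the last display gives
$H+\lambda x_{1}^{r}\leq(\beta+o(1))\rho\ln\rho$.

Now choose $\eta\in(0,1)$ with $(1-\eta)^{q}>\beta$. Let ${\cal A}=\{y:|y|>\eta x_{1}\}$, and let $\pi$ be its probability under
$Q$. H\"older's inequality, applied in (\ref{eqf}) on ${\cal A}$ and on its complement, gives
\begin{equation}\label{eqSplit}
e^{-(H+\lambda|x|^{r})/p}\;\leq\;w_{x}({\cal A}^{c})^{1/p}(1-\pi)^{\rho/p}+w_{x}({\cal A})^{1/p}\pi^{\rho/p}.
\end{equation}
Recall that $\Pr\{|Z|\geq y\}\leq e^{-(1-o(1))y^{q}}$ as $y\to\infty$. At $x=x_{1}$, (\ref{eqSplit}) therefore yields
$\rho^{-\beta-o(1)}\leq\rho^{-(1-\eta)^{q}+o(1)}+\pi^{\rho/p}$. Hence $\pi\geq\rho^{-\beta-o(1)}$, and so
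$\pi^{\rho/p}=(1+o(1))\pi$. At $x=0$ we have $w_{0}({\cal A})^{1/p}\to0$, and (\ref{eqSplit}) yields
$1-H/p\leq1-\pi\rho/p+o(\pi)$. Thus $H\geq p\pi/2\geq\rho^{1-\beta-o(1)}$, and $\alpha=(1-\beta)/2$ works.

\bigskip

{\em Part (c)}

Let $c(P)\leq S$, and let $Q_{P}$ and $V$ be as in (A1). By (\ref{eqf}) and (\ref{eqShannon}),
$D(P,V)\leq E_{0}(\rho,P)\leq p^{C}$. Lemma~\ref{LemAdd}(a) gives $\Ex|Y-X|^{q}\leq p^{C}$, and so $\Ex|Y|\leq p^{C}$.
By (A1), $Q_{P}^{1/p}$ is a linear combination of the functions $w_{x}^{1/p}$, with coefficients
$P(x)e^{f_{\rho}(Q_{P},x)/p}$. Differentiating gives $Q_{P}'=\sum_{x}P(x)V_{x}\,(\ln w_{x})'$ almost everywhere. Therefore
\begin{displaymath}
\sup Q_{P}\;\leq\;\int|Q_{P}'|\,dy\;\leq\;q\,\Ex|Y-X|^{q-1}\;\leq\;p^{C}.
\end{displaymath}
Both bounds pass to the $L^{1}$ limit in (A2). So $Q\leq p^{C}$ almost everywhere, and by H\"older's inequality
\begin{displaymath}
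\int Q^{3/4}dy\;\leq\;\Big(\int(1+|y|)\,Q\,dy\Big)^{3/4}\Big(\int(1+|y|)^{-3}dy\Big)^{1/4}\;\leq\;p^{C}.
\end{displaymath}

Let $\xi=\ln Q(Y)$ with $Y\sim Q$. We have shown that $\xi\leq C\Lambda$ and $\Ex e^{|\xi|/4}\leq p^{C}$.
By Jensen's inequality, $\Ex e^{a|\xi|}\leq e$ for $a=1/(4C\Lambda)$, and so $|h(Q)|=|\Ex\xi|\leq1/a$.
The centered variable $\xi_{0}=\xi+h(Q)$ then has $\Ex e^{a|\xi_{0}|}\leq e^{2}$, and
\begin{displaymath}
\ln\int Q^{1+v}dy+v\,h(Q)\;=\;\ln\Ex e^{v\xi_{0}} .
\end{displaymath}
For $|v|\leq a$, the power series gives $\Ex e^{v\xi_{0}}\leq1+e^{2}(v/a)^{2}$. For $v>a$, the bound $\xi_{0}\leq C\Lambda$ gives
$\ln\Ex e^{v\xi_{0}}\leq C\Lambda v$. In both ranges $\ln\Ex e^{v\xi_{0}}\leq C\Lambda^{2}v^{2}/(1+v)$, and for large $p$ the two
ranges cover all $v\geq-1/p$. $\square$

\end{document}
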